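\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\allowdisplaybreaks
\newcommand{\bE}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\bA}{\mathbf A}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{Prediction-Powered Inference under a Covariate Shift\\ That Cannot Be Estimated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the labeled and unlabeled data come from different populations, prediction-powered inference (PPI) relies on an accurate estimate of the labeling mechanism. We show that it can do without even a consistent one. Suppose that labeling follows a logistic model in $d$ features, with no sparsity, where $d$ may be arbitrarily larger than the number $n$ of labels. For targets of the labeled population, we construct a PPI version of any asymptotically linear estimator. It is asymptotically normal, is no more variable than the original estimator, and attains the semiparametric efficiency bound when the predictions are ideal. The covariate distribution is unknown and the outcome regression is unrestricted. The dimension enters only through the number $N$ of unlabeled observations: under overlap and regularity conditions on the features, $N\gg nd$ suffices. This threshold is sharp. For $d\ge n^{1+\epsilon}$ and $N\ll nd$, no estimator improves on the minimax risk of the labeled mean, even with perfect predictions. Weighting methods such as entropy balancing cannot reach the threshold, and with Gaussian features they need superpolynomially many observations. Parallel results hold when the target is a small unlabeled sample.
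\end{abstract}

\section{Introduction}\label{sec:intro}

Let $Y$ be an outcome and $X$ a set of covariates. We have $n$ labeled observations of $(X,Y)$, another $N$ observations of $X$ alone, and a fixed prediction model $f$ of unknown quality. The two samples share the law of $Y$ given $X$, but not the law of $X$. Write $C$ for the labeling indicator and $\pi(X)=\Pr(C=1\mid X)$. We are interested in the case where $\pi$ is logistic in $d$ features, and $d$ is much larger than the sample from the population of interest. Two examples follow.

\begin{list}{}{}
\item{\bf Example 1:} A hospital reviews a few hundred of its charts in order to evaluate a risk score. A national registry holds millions of unreviewed records, but its case mix differs across thousands of diagnosis and procedure codes. The target belongs to the labeled population.
\item{\bf Example 2:} A classifier has been tested on a very large labeled corpus, and a new site supplies a small unlabeled sample. The shift is described by an embedding with thousands of coordinates. The target belongs to the unlabeled population.
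\end{list}

Prediction-powered inference (PPI) adds to a labeled-data estimator a rectifier built from $f$ and the unlabeled data \citep{ppi,ppipp}. \citet{zww} extend PPI to regular asymptotically linear estimators (ALEs) and to covariate shift. They distinguish three targets: $\theta^{C=1}$, $\theta^{C=0}$ and $\theta_0$, the parameter in the labeled, unlabeled and combined populations. For unknown $\pi$ they assume that $\hat\pi$ is itself asymptotically linear. They close by asking whether this rate requirement can be avoided, for instance by entropy balancing \citep{hain,ccy}.

Most related work also needs $\pi$ or the outcome regression to be learnable. The fixed-dimensional theory is classical \citep{qin}. Recent methods for PPI and classifier evaluation under shift assume accurate density ratios or product rates \citep{li,shi}. \citet{ws} allow an arbitrary outcome regression, but need a logistic model of sparsity $o(\sqrt n/\log d)$. \citet{cw} allow inconsistent nuisance estimates when $d$ is proportional to $n$, for Gaussian covariates and a linear outcome model. For a Gaussian mean shift and arbitrary bounded outcomes, \citet{ab} obtain accuracy $\delta$ from $O(d/\delta^2)$ observations of \emph{each} population.

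The closest positive result is that of \citet{kim}. They fit a predictor that is unbiased under every candidate shift and average it over the target sample, whose size need not grow with $d$. This controls bias, but the variance is that of the predictor. In Example 1 the model $f$ is already an unbiased predictor of itself, and the resulting rectifier is zero. Two questions therefore remain.
\begin{enumerate}
\item \emph{Can data from a shifted population reduce variance, down to the efficiency bound, when the shift has no consistent estimator?}
\item \emph{If so, how much data is needed, and does entropy balancing suffice?}
\end{enumerate}
Our contributions are as follows.
\begin{itemize}
\item We answer the first question affirmatively, for every $d\ge n$. Under overlap, $N\gg nd$ unlabeled observations give a rectifier that is asymptotically the one available in fixed dimension. It can be attached to any ALE of $\theta^{C=1}$ and yields confidence intervals (Theorems~\ref{thm:main} and \ref{thm:ppi}). For sub-Gaussian features the requirement grows by a factor $n^{o(1)}$.
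\item We show that $nd$ is the threshold when $d\ge n^{1+\epsilon}$. Below it, the minimax risk is asymptotically that of the labeled mean, constant included (Theorem~\ref{thm:lower}).
\item We determine what weighting can achieve. With $k$ categorical factors its threshold is $n(d/n)^k$, whereas the optimal threshold is $n\min\{d,(d/n)^k\}$. With Gaussian features, no polynomial $N$ suffices for weighting.
\item We separate the targets. The same threshold, with $n$ and $N$ exchanged, governs Example 2. In contrast, when $d$ far exceeds the number of labels, $\theta^{C=0}$ and $\theta_0$ may have no consistent estimator, whatever the value of $N$.
\end{itemize}
These are results about what is statistically possible. Our estimator solves a finite but very large optimization problem, and we do not claim that it is practical to compute.

Section~\ref{sec:model} describes the model. Section~\ref{sec:upper} constructs the estimators, and Section~\ref{sec:lower} gives the thresholds. Section~\ref{sec:roc} treats classifier metrics, and Section~\ref{sec:disc} concludes. All proofs are in the Appendix.

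\section{A high-dimensional model of covariate shift}\label{sec:model}

\subsection{Setting and assumptions}

To cover both examples, we speak of a \emph{target} sample of size $m$ and an independent \emph{auxiliary} sample of size $M$. Thus $(m,M)=(n,N)$ in Example 1 and $(m,M)=(N,n)$ in Example 2.

Let $Z=z(X)\in\mathbb R^d$ be the features, including an intercept, and let $\cH$ be the space of functions $\beta^\top z(\cdot)$. We equip $\cH$ with a known norm $\|\cdot\|$ and write $\cB$ for its unit ball. By Bayes' rule, $\operatorname{logit}\pi\in\cH$ exactly when the log density ratio of the two populations lies in $\cH$. We therefore let the auxiliary observations be i.i.d.\ from an unknown law $Q$, and the target observations i.i.d.\ from
\[
Q_u(dx,dy)\ \propto\ e^{u(x)}\,Q(dx,dy),\qquad u\in\cB\text{ unknown}.
\]
We write $Q_uV$ or $\bE_uV$ for an expectation, and a bar for an average over the target sample. Let $\Pi_u$ be the orthogonal projection of $L_2(Q_u)$ onto $\cH$, and let $V^\perp=V-\Pi_uV$. Finally, $[x]_a$ denotes $x$ clipped to $[-a,a]$.

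\begin{assumption}[Regular features]\label{as}
For a known $K\ge1$, the following hold for every $u\in\cB$.
\begin{enumerate}[(a)]
\item Tails: $Q\exp(u^2/K^2)\le2$.
\item Bounded projections: $\|\Pi_uV\|\le K$ whenever $|V|\le1$.
\item Pair condition: if $Z_1,Z_2$ are independent under $Q_u$, then for all square-integrable $a(Z_1)$ and $h(Z_1+Z_2)$,
\[
Q_u(a-\Pi_ua)^2\le K\,\bE_u\{a(Z_1)+a(Z_2)-h(Z_1+Z_2)\}^2 .
\]
\end{enumerate}
\end{assumption}

Part (c) says that $a(Z_1)+a(Z_2)$ can be nearly determined by $Z_1+Z_2$ only if $a$ is nearly linear. It is a multivariate form of the spectral gap studied by \citet{johnson}. The assumption involves only the law of the features, so the rest of $X$, the model $f$ and the law of $Y$ given $X$ are unrestricted. It holds for both continuous and categorical features, with constants free of the dimension.

\begin{proposition}[Two families of regular features]\label{prop:ex}
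Let $c\ge1$. In each case below, Assumption~\ref{as} holds with $K$ depending only on $c$ and, in (ii), on $k$.
\begin{enumerate}[(i)]
\item $Z=(1,A)$, where $A$ has density $e^{-U}$ under $Q$, with $I\preceq\nabla^2U\preceq cI$ and $|QA|\le c$. The norm of $\beta_0+\beta^\top A$ is $(|\beta_0|+|\beta|)/c$, where $|\cdot|$ is Euclidean length.
\item $\cH$ consists of the additive functions of $k$ categorical variables, each with any finite number of levels. Their joint probability function under $Q$ is within a factor $c$ of a positive product probability function. The norm is $\|\ell\|=\sup|\ell|/c$.
\end{enumerate}
\end{proposition}

Throughout, $t\ge1$ is a known number such that
\begin{equation}\label{eq:t}
Q(|\ell|>t)\le m^{-8}\qquad\text{for all }\ell\in\cB .
\end{equation}
By part (a), $t=K\sqrt{\log(2m^8)}$ always works. We say that \emph{overlap} holds if $\cB$ is uniformly bounded, as in case (ii). Then $t$ is a constant.

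\subsection{A benchmark with known auxiliary distribution}

Suppose that $Q$ is known and that we want $Q_uV$ for some $V=V(X,Y)$. The Cram\'er--Rao bound is $\Var_u(\Pi_uV)/m$, the variance of the infeasible estimator $\overline{\Pi_uV}$. The sum $S=Z_1+\dots+Z_m$ is sufficient for $u$, so conditioning on it removes $u$, as in \citet{rosen}. Let
\[
T=\bE_{Q^m}[V_1\mid S].
\]

\begin{proposition}[Conditioning is efficient in every dimension]\label{prop:rb}
Under Assumption~\ref{as}, for $|V|\le1$, $m\ge2$ and every $u\in\cB$,
\[
\bE_u\big(T-\overline{\Pi_uV}\big)^2\le K\Big/\binom m2 .
\]
\end{proposition}

The argument is that of \citet{dks} and \citet{johnson}, who developed it for maximal correlation and the central limit theorem. We use it only to know that a good function of the target features exists. Computing $T$ requires the convolution powers of an unknown law on $\mathbb R^d$, and the main problem is to match $T$ without them.

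\section{Inference without an estimate of the labeling mechanism}\label{sec:upper}

\subsection{Choosing a working shift}

Now let $Q$ be unknown. Suppose that $|V|\le1$ and that $V$ is observed in the auxiliary sample. Let $\cN\subset\cB$ be an $m^{-2}$-net of $\cB$ with $|\cN|\le(3m^2)^d$, and put $w_v=\exp([v]_t)$.

\emph{Step 1: one estimator for each candidate shift.} Let $\hat Q_v$ be the empirical law of the first $\lfloor M/2\rfloor$ auxiliary observations, reweighted in proportion to $w_v$. For $v\in\cN$, define
\[
\hat\ell_v\in\arg\min_{\|\ell\|\le K}\hat Q_v(V-[\ell]_{Kt})^2,
\qquad
F_v=[\hat\ell_v]_{Kt}+\hat Q_v\big(V-[\hat\ell_v]_{Kt}\big).
\]
The target average of $F_v$ is the usual augmented weighting estimator for the shift $v$.

\emph{Step 2: a rule for choosing among them.} Pool the covariates of the target sample and of the remaining auxiliary observations, and list them in random order as $\xi_1,\dots,\xi_{M'}$. For a set $I$ of $m$ indices, let
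\[
\bar F_v(I)=\frac1m\sum_{i\in I}F_v(\xi_i),\qquad
\nu_v(I)=\frac{\prod_{i\in I}w_v(\xi_i)}{\sum_{|I'|=m}\prod_{i\in I'}w_v(\xi_i)} .
\]
Let $\Lambda(x)=\min(1,mx^2)$. Among all maps $\tau$ from such sets to $\cN$, let $\hat\tau$ minimize
\begin{equation}\label{eq:game}
\max_{v\in\cN}\ \sum_{|I|=m}\nu_v(I)\,\Lambda\big(\bar F_{\tau(I)}(I)-\bar F_v(I)\big),
\end{equation}
with ties broken in a fixed order. If $I_0$ indexes the actual target sample, we report
\[
\hat L=\bar F_{\hat\tau(I_0)}(I_0).
\]

The rule makes no attempt to find the true shift. It only has to agree with each candidate's estimator on the samples that this candidate would produce. Conditioning on a weighted pool is familiar from conformal prediction \citep{tib}, and solving a minimax problem on a pool goes back to \citet{hlw}. The following is our main result.

\begin{theorem}[Efficiency in arbitrary dimension]\label{thm:main}
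Let Assumption~\ref{as} hold, let $m,M\ge2$, and define
\[
\varepsilon_{m,M}=m^{-1/4}+e^{6t}\,\frac{m(m+d)}{M}.
\]
There is a constant $c_K$, depending only on $K$, such that for every $u\in\cB$ and every $|V|\le1$,
\[
\bE\min\Big\{1,\ m\big(\hat L-\overline{\Pi_uV}\big)^2\Big\}\le c_K\,\varepsilon_{m,M}.
\]
\end{theorem}

Nothing in the theorem bounds $d$ in terms of $m$. For $d\ge m\to\infty$, the right side vanishes if $M/(md)\to\infty$ under overlap. Without overlap it vanishes if $M\ge md\exp(c_0\sqrt{\log m})$, for a constant $c_0$ depending on $K$.

\subsection{PPI for targets of the labeled population}

Take $(m,M)=(n,N)$. Let $\hat\theta_n$ be a labeled-data ALE with mean-zero influence function $\phi$, so that
\begin{equation}\label{eq:ale}
\hat\theta_n-\theta^{C=1}=\bar\phi+o_p(n^{-1/2}).
\end{equation}
Let $g(X)$, with $|g|\le1$, be any function built from the prediction model. For a mean one would take $g\propto f$. In general, following \citet{zww}, one would take $g$ proportional to the influence function with $f(X)$ in place of $Y$. Compute $\hat L$ with $V=g(X)$, and define the rectifier and the PPI estimator by
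\[
\hat\Gamma=\big[\hat L-\bar g\big]_{\varepsilon_{n,N}^{-1/4}n^{-1/2}},
\qquad
\hat\theta^{\rm PP}=\hat\theta_n+\hat\omega\,\hat\Gamma .
\]

The optimal weight depends on $\Pi_u$, so we estimate it from batches. Let $\hat\phi_1,\dots,\hat\phi_n$ be estimated influence values that sum to zero. Draw at random $B=\lfloor n/b\rfloor$ disjoint batches of $b=\lfloor\sqrt n\rfloor$ labeled observations. Let $\hat\Phi_j$ be the mean of the $\hat\phi_i$ in batch $j$, and let $\hat\Gamma_j$ be the rectifier computed with batch $j$ as the target sample and the same $t$. Set
\[
\hat\Sigma=\frac bB\sum_{j=1}^B\begin{pmatrix}\hat\Phi_j\\-\hat\Gamma_j\end{pmatrix}\begin{pmatrix}\hat\Phi_j\\-\hat\Gamma_j\end{pmatrix}^{\!\top},
\qquad \hat\omega=\frac{\hat\Sigma_{12}}{\hat\Sigma_{22}},
\qquad \hat\sigma^2=\hat\Sigma_{11}-\frac{\hat\Sigma_{12}^2}{\hat\Sigma_{22}}.
\]
In asymptotic statements, everything except $K$ may change with the sample size.

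\begin{theorem}[PPI under an unestimable shift]\label{thm:ppi}
Let Assumption~\ref{as} hold and let $\varepsilon_{n,N}\to0$.
\begin{enumerate}[(i)]
\item Uniformly in $Q$, $u$ and $g$, we have $n\,\bE\big(\hat\Gamma+\overline{g^\perp}\big)^2=O(\varepsilon_{n,N}^{1/2})$.
\item Suppose that \eqref{eq:ale} holds, that $Q_u\phi^4$ is bounded, and that $n^{-1}\sum_i\{\hat\phi_i-\phi(X_i,Y_i)\}^2\to_p0$. Suppose also that $\Var_u(g^\perp)$ and
\[
\sigma^2=\Var_u(\phi)-\frac{\Cov_u(\phi,g^\perp)^2}{\Var_u(g^\perp)}
\]
are bounded away from zero. Then $\hat\sigma^2-\sigma^2\to_p0$ and $\sqrt n(\hat\theta^{\rm PP}-\theta^{C=1})/\hat\sigma\to_d N(0,1)$.
\item If, in addition, $g$ is proportional to $\bE[\phi\mid X]$, then
\begin{equation}\label{eq:bound}
\sigma^2=\bE_u\Var(\phi\mid X)+\Var_u(\Pi_u\phi).
\end{equation}
\end{enumerate}
\end{theorem}

Part (ii) is the usual promise of PPI: the inference is valid however poorly $f$ predicts, and the variance is at most that of $\hat\theta_n$.

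For a regular ALE and $\|u\|<1$, \eqref{eq:bound} is the semiparametric efficiency bound, even if the unlabeled covariate law is known. Indeed, the tangent space is then the sum of the centered elements of $\cH$ and the functions with conditional mean zero given $X$. The projection of $\phi$ onto it is $\phi-\bE[\phi\mid X]+\Pi_u\phi$. Thus the only first-order cost of not knowing the shift is $\Var_u(\Pi_u\phi)$, exactly as in fixed dimension.

\subsection{Targets of the unlabeled population}

The estimator $\hat L$ never uses $V$ in the target sample. Theorem~\ref{thm:main} with $(m,M)=(N,n)$ therefore covers Example 2.

\begin{corollary}[A small unlabeled target sample]\label{cor:unlab}
Let Assumption~\ref{as} hold, let $\theta^{C=0}=Q_uV$ with $|V(X,Y)|\le1$, and let $\varepsilon_{N,n}\to0$. Then
\[
\hat L-\theta^{C=0}=\frac1N\sum_{i:\,C_i=0}\big\{\Pi_uV(X_i)-\theta^{C=0}\big\}+o_p(N^{-1/2}).
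\]
In particular, $\hat L$ attains the Cram\'er--Rao bound of the model in which $Q$ is known.
\end{corollary}

\section{The amount of data required}\label{sec:lower}

We now show that the requirement $N\gg nd$ belongs to the problem. We use the simplest member of each family in Proposition~\ref{prop:ex}, with $c=1$.
\begin{itemize}
\item \emph{Gaussian design:} $A\sim N(0,I_q)$ under $Q$, so $d=q+1$.
\item \emph{Factorial design:} under $Q$, $A$ consists of $k\ge2$ independent uniform factors with $2q$ levels each, so $d=1+k(2q-1)$. Overlap holds.
\end{itemize}
Let $X=(A,V)$ with $V\in\{-1,1\}$, and let $Y=f(X)=V$. The predictions are thus perfect, and the statistician knows this. The target is $\theta^{C=1}=Q_uY$.

Fix $\eta\in(0,1)$, and let $\mathcal M$ contain all $(Q,u)$ with the given design, $u\in\cB$ and $|\bE[V\mid A]|\le\eta$. The \emph{risk} of an estimator is $n\bE(\hat\theta-\theta^{C=1})^2$. The labeled mean has maximal risk $1$ over $\mathcal M$, while the efficiency bound $\Var_u(\Pi_uV)$ is at most $\eta^2$.

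We say that a class of estimators is \emph{efficient} if the risk of some member converges to the efficiency bound uniformly over $\mathcal M$. We say that it \emph{gains nothing} if every member has maximal risk at least $1-o(1)$.

A \emph{weighting estimator} has the form $W_0+\sum_{i=1}^{n+N}W_iV_i$, where the $W_i$ depend only on $A_1,\dots,A_{n+N}$. This includes entropy balancing and matching on the features, and weighted PPI with a fixed $\omega$ and any $\hat\pi$ fitted to the features.

\begin{theorem}[Sharp thresholds]\label{thm:lower}
Let $n\to\infty$ and $d/n\to\infty$.
\begin{enumerate}[(i)]
\item In the factorial design with $k$ fixed, let $D=\min\{d,(d/n)^k\}$. The class of all estimators is efficient if $N/(nD)\to\infty$, and gains nothing if $N/(nD)\to0$. The same holds for weighting estimators with $(d/n)^k$ in place of $D$.
\item In the Gaussian design, let $d\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$. The class of all estimators is efficient if $N\ge nd\exp(c_0\sqrt{\log n})$, where $c_0$ is an absolute constant, and gains nothing if $N/(nd)\to0$. Weighting estimators gain nothing whenever $N$ is bounded by a polynomial in $d$.
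\end{enumerate}
\end{theorem}

In part (i), $D=d$ as soon as $d\ge n^{1+\epsilon}$ and $k\ge1+1/\epsilon$. Under overlap, the condition of Theorem~\ref{thm:ppi} is then of exactly the right order.

The weights that attain the threshold in part (i) are the entropy balancing weights, computed against the known law of $A$. This answers the question of \citet{zww} in these designs. Entropy balancing can succeed without a consistent $\hat\pi$, but it can need far more data than necessary. For instance, with ten factors and $d\asymp n^2$, weighting needs $N\gg n^{11}$, while $N\gg n^3$ suffices for $\hat\theta^{\rm PP}$.

We turn to the other targets.

\begin{proposition}[Lower bounds for the other targets]\label{prop:other}
Let $X=A$ and $Y\in\{-1,1\}$, with an unrestricted outcome regression and any fixed $f$. Let the parameter be the mean of $Y$.
\begin{enumerate}[(i)]
\item In the setting of Corollary~\ref{cor:unlab}, let $N\to\infty$, $d\ge N^{1+\epsilon}$ and $n/(Nd)\to0$. In the Gaussian design, and in the factorial design with $k\ge1+1/\epsilon$, no estimator of $\theta^{C=0}$ is uniformly $\sqrt N$-consistent.
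\item In the factorial design, let the unlabeled data follow $Q$ and the labeled data $Q_u$, and let $n(n/d)^k\to0$. Whatever $N$ is, no estimator of $\theta^{C=0}$ is uniformly consistent. The same is true of $\theta_0$ if $\Pr(C=0)$ is bounded away from zero.
\end{enumerate}
\end{proposition}

Part (ii) and Theorem~\ref{thm:ppi} can hold for the same data. The labeled target then has root-$n$ inference with a variance reduction, while the other two cannot be estimated.

\section{Application to classifier evaluation}\label{sec:roc}

Let $Y\in\{0,1\}$, let $R$ be a score contained in $X$, and suppose that the target prevalence is bounded away from $0$ and $1$. The empirical true positive rate (TPR), false positive rate (FPR) and area under the curve (AUC) are smooth functions of bounded U-statistics. They therefore satisfy \eqref{eq:ale} with bounded influence functions, however large $d$ is. Under its nondegeneracy conditions, Theorem~\ref{thm:ppi} gives an asymptotic $95\%$ interval $\hat\theta^{\rm PP}\pm1.96\,\hat\sigma/\sqrt n$ for each of them in Example 1.

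For the TPR at threshold $\alpha$ and $0\le f\le1$, the natural choice is
\[
g(X)=f(X)\{I(R>\alpha)-\vartheta\},
\]
where $\vartheta\in[0,1]$ is a guess at the TPR. Validity does not depend on the accuracy of the guess. Since our bounds are uniform in $g$, it may be computed from a pilot sample of $o(n)$ labeled observations. The three influence functions are affine in $Y$ \citep{zww}. So when $f=\bE[Y\mid X]$, substituting $f(X)$ for $Y$ gives $\bE[\phi\mid X]$, and the bound \eqref{eq:bound} is attained.

In Example 2, apply Corollary~\ref{cor:unlab} to $V=YI(R>\alpha)$ and to $V=Y$, and take the ratio. The result is an estimator of the TPR at the new site with the efficient influence function $\Pi_u\phi$. The FPR is handled in the same way.

\section{Discussion}\label{sec:disc}

We have shown that efficient inference under a logistic covariate shift does not require a consistent estimate of the shift. The target sample can be arbitrarily small relative to the dimension, provided that the other sample is larger than their product. When $d\ge n^{1+\epsilon}$, this product is also necessary.

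Several questions are left open. First, we know of no efficient algorithm for \eqref{eq:game}. The hard instances in the factorial design are planted noisy parity problems, which are believed to be computationally difficult \citep{fpv}, so there may be none; we have not proved this. Second, we have not located the threshold when $d\le n$, where our sufficient condition is not sharp in general. Third, a factor $n^{o(1)}$ separates our bounds for Gaussian features. Finally, the logistic model must be correctly specified, although the freedom to take $d$ large makes this less restrictive.

\begin{thebibliography}{99}\small
\bibitem[Adil and B{\l}asiok(2025)]{ab} Adil, D. and B{\l}asiok, J. (2025). Efficient and provable algorithms for covariate shift. arXiv:2502.15372.
\bibitem[Angelopoulos et al.(2023a)]{ppi} Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023a). Prediction-powered inference. \emph{Science} 382.
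\bibitem[Angelopoulos et al.(2023b)]{ppipp} Angelopoulos, A. N., Duchi, J. C. and Zrnic, T. (2023b). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
\bibitem[Celentano and Wainwright(2023)]{cw} Celentano, M. and Wainwright, M. J. (2023). Challenges of the inconsistency regime: Novel debiasing methods for missing data models. arXiv:2309.01362.
\bibitem[Chen et al.(2023)]{ccy} Chen, R., Chen, G. and Yu, M. (2023). Entropy balancing for causal generalization with target sample summary information. \emph{Biometrics} 79.
\bibitem[Dembo et al.(2001)]{dks} Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. \emph{Bernoulli} 7.
\bibitem[Diakonikolas et al.(2017)]{dkst} Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.
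\bibitem[Feldman et al.(2018)]{fpv} Feldman, V., Perkins, W. and Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. \emph{SIAM J. Comput.} 47.
\bibitem[Hainmueller(2012)]{hain} Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Political Analysis} 20.
\bibitem[Haussler et al.(1994)]{hlw} Haussler, D., Littlestone, N. and Warmuth, M. K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. Comput.} 115.
\bibitem[Hoeffding(1963)]{hoef} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\bibitem[Johnson(2020)]{johnson} Johnson, O. (2020). Maximal correlation and the rate of Fisher information convergence in the central limit theorem. \emph{IEEE Trans. Inform. Theory} 66. arXiv:1905.11913.
\bibitem[Johnson and Barron(2004)]{jb} Johnson, O. and Barron, A. (2004). Fisher information inequalities and the central limit theorem. \emph{Probab. Theory Related Fields} 129.
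\bibitem[Kim et al.(2022)]{kim} Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: Target-independent inference that competes with propensity scoring. \emph{PNAS} 119.
\bibitem[Li et al.(2026)]{li} Li, W., Jiang, F. and Zhang, X. (2026). Multi-source prediction-powered inference. arXiv:2606.21232.
\bibitem[Qin(1998)]{qin} Qin, J. (1998). Inferences for case-control and semiparametric two-sample density ratio models. \emph{Biometrika} 85.
\bibitem[Robins et al.(2009)]{robins} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.
\bibitem[Rosenbaum(1984)]{rosen} Rosenbaum, P. R. (1984). Conditional permutation tests and the propensity score in observational studies. \emph{J. Amer. Statist. Assoc.} 79.
\bibitem[Shi et al.(2026)]{shi} Shi, L., Liu, M. and Zhou, D. (2026). Inferential evaluation of surrogate-derived models under covariate shift. arXiv:2608.15783.
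\bibitem[Tibshirani et al.(2019)]{tib} Tibshirani, R. J., Barber, R. F., Cand\`es, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. \emph{NeurIPS}.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Vershynin(2018)]{ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wang and Shah(2020)]{ws} Wang, Y. and Shah, R. D. (2020). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.
\bibitem[Zou et al.(2026)]{zww} Zou, R., Witten, D. and Williamson, B. (2026). Generalized prediction-powered inference, with application to binary classifier evaluation. arXiv:2602.10332.
\end{thebibliography}

\appendix
\section{Proofs of the upper bounds}

In this appendix, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $K$.

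\subsection{Proof of Proposition~\ref{prop:ex}}

\emph{Case (i).} Part (a) follows from Gaussian concentration for strongly log-concave laws.

Tilting does not change $\nabla^2U$. So under $Q_u$ the law of $A$ has Poincar\'e constant at most $1$. The gradient $\zeta$ of its potential has mean zero, and $\bE_u\zeta\zeta^\top=\bE_u\nabla^2U\preceq cI$. The Poincar\'e and Cram\'er--Rao inequalities give $c^{-1}I\preceq\Cov_u(A)\preceq I$. The covariance is the derivative of the mean in the tilt, so $|\bE_uA|\le2c$. Hence $\Pi_uV$ has slope of length at most $\sqrt c$ and intercept at most $1+2c^{3/2}$ in absolute value. This is (b).

For (c) we follow \citet{jb}. By density we may take $h$ smooth with compact support. Write
\[
h(A_1+A_2)=h_1(A_1)+h_1(A_2)+h_2(A_1,A_2),
\]
where $h_2$ has mean zero in each argument. Integration by parts gives
\[
\nabla h_1(x)=\bE_u[h(x+A_2)\zeta(A_2)]=\gamma+\bE_u[h_2(x,A_2)\zeta(A_2)],\qquad \gamma=\bE_u[h_1\zeta].
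\]
The last expectation has squared length at most $c\,\bE_uh_2(x,A_2)^2$. The Poincar\'e inequality for $h_1(x)-\gamma^\top x$ then yields $Q_u(h_1^\perp)^2\le c\,\bE_uh_2^2$. Therefore
\[
Q_u(a^\perp)^2\le2\Var_u(a-h_1)+2c\,\bE_uh_2^2\le2c\,\bE_u\{a(A_1)+a(A_2)-h(A_1+A_2)\}^2 .
\]

\emph{Case (ii).} Part (a) is immediate. Let $A=(A^1,\dots,A^k)$ be the variables and $P$ the product law. The law of $A$ under $Q_u$ is within a factor $c'=ce^{2c}$ of $P$.

Write $\ell=\Pi_uV=\ell_0+\sum_j\ell_j(A^j)$ with $P\ell_j=0$ for $j\ge1$. These terms are orthogonal under $P$, and $P\ell^2\le c'$, so $|\ell_0|\le\sqrt{c'}$. The normal equation $\bE_u[V-\ell\mid A^j]=0$ gives
\[
|\ell_j|\le1+c'^2P|\ell-\ell_j|\le1+c'^{5/2}.
\]
This is (b).

For (c), first let $A,A'$ be independent with law $P$, and let $a=\sum_Ja_J$ be the ANOVA decomposition. Exchanging any set of coordinates between $A$ and $A'$ preserves both their joint law and $Z_1+Z_2$. Averaging over all exchanges is an orthogonal projection. For $J\ne\emptyset$ it sends $a_J(A)+a_J(A')$ to
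\[
2^{1-|J|}\sum_{J'\subset J}a_J\big(A^{J'},A'^{J\setminus J'}\big).
\]
Terms with distinct $(J,J')$ are orthogonal, so this function has squared norm $2^{2-|J|}Pa_J^2$. Since the projection fixes $h$,
\[
\bE\{a(A)+a(A')-h\}^2\ge\sum_{J\neq\emptyset}(2-2^{2-|J|})Pa_J^2\ge\sum_{|J|\ge2}Pa_J^2=\inf_{\ell\in\cH}P(a-\ell)^2 .
\]
Passing from $P$ to $Q_u$ on both sides costs a factor $c'^3$. \qed

\subsection{Proof of Proposition~\ref{prop:rb}}

The density of $Q_u^m$ with respect to $Q^m$ is a positive function of $S$, so $T=\bE_u[V_1\mid S]$. The average $\overline{\Pi_uV}$ is a function of $S$, and by symmetry it equals $\bE_u[\Pi_uV(X_1)\mid S]$. Hence $h:=T-\overline{\Pi_uV}=\bE_u[V_1^\perp\mid S]$, which has mean zero.

Let $h_1$ and $h_2$ be the first two kernels of the Hoeffding decomposition of $h$. Then $\bE_uh^2\ge\binom m2\bE_uh_2^2$. Also,
\[
h_1(Z_1)+h_1(Z_2)+h_2(Z_1,Z_2)=\bE_u[h\mid Z_1,Z_2]
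\]
is a function of $Z_1+Z_2$. By Assumption~\ref{as}(c), $Q_u(h_1^\perp)^2\le K\bE_uh_2^2$. Since $Q_u(V^\perp)^2\le1$,
\[
\bE_uh^2=\bE_u[V_1^\perp h]=Q_u(V^\perp h_1^\perp)\le\Big\{K\,\bE_uh^2\Big/\tbinom m2\Big\}^{1/2}.
\]
Rearranging gives the claim. \qed

\subsection{A concentration lemma for weighted subsets}

\begin{lemma}\label{lem:thin}
Let $\xi_1,\dots,\xi_{M'}$ be i.i.d.\ from $Q$. Let $e^{-t}\le w\le e^t$, let $\tilde Q\propto wQ$, and let $\nu(I)\propto\prod_{i\in I}w(\xi_i)$ on sets of $m$ indices. Let $H$ be a symmetric function of $m$ points with values in $[0,1]$ and $\tilde Q^mH\le p$. Suppose that $J_0=\lfloor M'e^{-2t}\rfloor\ge2m^2$, and let $G=\lfloor J_0/m\rfloor$. Then, for $\lambda>0$,
\[
\bE\exp\Big\{\frac{\lambda G}4\sum_I\nu(I)H(\xi_I)\Big\}\le\exp(Gpe^\lambda).
\]
\end{lemma}

\begin{proof}
Keep each index $i$ independently with probability $p_i=e^{-t}w(\xi_i)\ge e^{-2t}$. Let $\mathcal K$ be the kept set and $J=|\mathcal K|$. Define
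\[
\varphi(j)=1\Big/\binom{\max(j,J_0)}m,\qquad U=\varphi(J)\sum_{I\subset\mathcal K}H(\xi_I).
\]
The function $\varphi$ is nonincreasing, and $\varphi(j+m)/\varphi(j)\ge(1-m/J_0)^m\ge1/2$.

Let $p_I=\prod_{i\in I}p_i$ and $\kappa=\bE[\varphi(J)\mid\xi]$. The coefficient of $H(\xi_I)$ in $\bE[U\mid\xi]$ is
\[
s_I=p_I\,\bE\big[\varphi(m+|\mathcal K\setminus I|)\mid\xi\big].
\]
Since $J\le m+|\mathcal K\setminus I|\le J+m$, we have $\kappa p_I/2\le s_I\le\kappa p_I$. Moreover,
\[
\sum_Is_I=\bE\Big[\tbinom Jm\varphi(J)\,\Big|\,\xi\Big]\ge\Pr(J\ge J_0\mid\xi)\ge\tfrac12,
\]
because $J$ dominates a binomial variable with mean $M'e^{-2t}$, whose median is at least $J_0$. Thus $\kappa\sum_Ip_I\ge1/2$ and $s_I\ge\nu(I)/4$. By Jensen's inequality, it suffices to bound $\bE e^{\lambda GU}$.

Given $\mathcal K$, the kept points are i.i.d.\ from $\tilde Q$. If $J<J_0$, add independent points from $\tilde Q$ until there are $J_0$. Then $U$ is at most the U-statistic with kernel $H$ on $\max(J,J_0)$ such points. That statistic is an average, over permutations, of means of $G$ independent copies of $H$ \citep{hoef}. A second use of Jensen's inequality gives $\bE e^{\lambda GU}\le(\tilde Q^me^{\lambda H})^G\le(1+pe^\lambda)^G$.
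\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that $\varepsilon:=\varepsilon_{m,M}\le1$. Write $\ell_u=\Pi_uV$, $[\ell]=[\ell]_{Kt}$ and $\tilde Q_v\propto w_vQ$. We repeatedly use $\Lambda(x+y)\le2\Lambda(x)+2\Lambda(y)$.

\emph{Step 1: clipping and discretization.} Let $u,v\in\cB$ with $\|u-v\|\le m^{-2}$. We have
\[
|e^u-w_v|\le|u-v|\,e^{|u|+|v|}+e^{|v|}I(|v|>t).
\]
By Assumption~\ref{as}(a), \eqref{eq:t} and H\"older's inequality, the right side has $L_2(Q)$ norm $O(m^{-2})$. By Jensen's inequality, $Qe^u$ and $Qw_v$ are at least $e^{-K}$. Hence
\begin{equation}\label{eq:close}
\big\|dQ_u/dQ-d\tilde Q_v/dQ\big\|_{L_2(Q)}\lesssim m^{-2},\qquad \mathrm{TV}(Q_u^m,\tilde Q_v^m)\lesssim m^{-1}.
\end{equation}
Elements of $K\cB$ have bounded moments of each order, and clipping changes them on a set of probability at most $m^{-8}$. By the Cauchy--Schwarz inequality, we obtain the following fact.

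\begin{quote}
$(*)$ Consider a product of at most two factors, each equal to $V$ or in $K\cB$. Its mean changes by $O(m^{-2})$ if $Q_u$ is replaced by $\tilde Q_v$, or if factors are clipped.
\end{quote}

\emph{Step 2: the fitted functions.} Let $\mathbb Q$ be the empirical law of the first half of the auxiliary sample. For $j\in\{0,1,2\}$, consider the process
\[
\sqrt M\,(\mathbb Q-Q)\{w_v(V-[\ell])^j\},\qquad (v,\ell)\in\cB\times K\cB .
\]
By Assumption~\ref{as}(a), its increments have sub-Gaussian norm $\lesssim t^2e^t(\|v-v'\|+\|\ell-\ell'\|)$. The index set has covering numbers at most $(O(1)/r)^{2d}$ at radius $r\le1$. Dudley's inequality \citep[Theorem 8.1.6]{ver} bounds the $L_2$ norm of the supremum by $O(t^2e^t\sqrt d)$. Define
\[
\Delta=m^{-2}+\sup_{v\in\cB,\ \ell\in K\cB,\ j\in\{1,2\}}\big|(\hat Q_v-\tilde Q_v)(V-[\ell])^j\big| .
\]
Since $\mathbb Qw_v\ge e^{-t}$ and $|\tilde Q_v(V-[\ell])^j|\lesssim1$, it follows that
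\begin{equation}\label{eq:Delta}
m\,\bE\Delta^2\lesssim m^{-3}+e^{6t}md/M\lesssim\varepsilon .
\end{equation}

Let $u\in\cB$ and $v\in\cN$ with $\|u-v\|\le m^{-2}$. By Assumption~\ref{as}(b), $\ell_u$ is feasible in the problem that defines $\hat\ell_v$. With $(*)$, this gives
\[
Q_u(\hat\ell_v-\ell_u)^2=Q_u(V-\hat\ell_v)^2-Q_u(V-\ell_u)^2\lesssim\Delta .
\]
Also, $\tilde Q_v(F_v-\ell_u)=(\hat Q_v-\tilde Q_v)(V-[\hat\ell_v])+\tilde Q_v(V-\ell_u)$, and $Q_u(V-\ell_u)=0$. Using $(*)$ again,
\begin{equation}\label{eq:fit}
|\tilde Q_v(F_v-\ell_u)|\lesssim\Delta,\qquad \Var_{\tilde Q_v}(F_v-\ell_u)\lesssim\Delta .
\end{equation}

\emph{Step 3: reduction to the pool.} Let $u$ be the true shift, and fix $v_0\in\cN$ within $m^{-2}$ of it. By \eqref{eq:close}, we may suppose that the target sample is drawn from $\tilde Q_{v_0}$, at a cost of $O(1/m)$. By \eqref{eq:Delta}, $\Pr(\Delta>m^{-1/2})\lesssim\varepsilon$. From now on we condition on the first half of the auxiliary sample and assume that $\Delta\le m^{-1/2}$.

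The joint density of $(\xi,I_0)$ with respect to $Q^{M'}$ and counting measure is proportional to $\prod_{i\in I_0}w_{v_0}(\xi_i)$. So $I_0$ has law $\nu_{v_0}$ given $\xi$. The map $\hat\tau$ depends on $\xi$ but not on $I_0$. Writing $\Upsilon$ for the minimum of \eqref{eq:game}, we get
\[
\bE\big[\Lambda(\hat L-\bar F_{v_0}(I_0))\mid\xi\big]\le\Upsilon .
\]
By \eqref{eq:fit}, $\bE\Lambda(\bar F_{v_0}(I_0)-\bar\ell_u)\lesssim\Delta+m\Delta^2$. Therefore
\begin{equation}\label{eq:red}
\bE\Lambda(\hat L-\bar\ell_u)\lesssim\bE\Upsilon+m^{-1/2}+m\Delta^2 .
\end{equation}

\emph{Step 4: a good rule exists.} For $v\in\cN$ let $e_v=\tilde Q_v(F_v-\ell_v)$, and define a symmetric function of $m$ points by
\[
H_v=\Lambda(T-\bar F_v+e_v).
\]
Its argument is $(T-\bar\ell_v)-(\bar F_v-\bar\ell_v-e_v)$. Apply Proposition~\ref{prop:rb}, \eqref{eq:close} and \eqref{eq:fit}, all with $u=v$. They give $|e_v|\lesssim\Delta$ and
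\[
\tilde Q_v^mH_v\lesssim m^{-1}+\Delta\lesssim m^{-1/2}.
\]
Let $\tau(I)$ be a candidate whose estimate $\bar F_{\tau(I)}(I)$ is nearest to $T(\xi_I)$. Then, for all $v$,
\[
|\bar F_{\tau(I)}(I)-\bar F_v(I)|\le2\,|T(\xi_I)-\bar F_v(I)| .
\]
This rule depends on $Q$, but it is one of the maps in \eqref{eq:game}. Hence
\begin{equation}\label{eq:val}
\Upsilon\lesssim\Xi+m\Delta^2,\qquad \Xi:=\max_{v\in\cN}\sum_I\nu_v(I)H_v(\xi_I).
\end{equation}

\emph{Step 5: uniformity over the candidates.} Since $\varepsilon\le1$ and $M'\ge M/2$, Lemma~\ref{lem:thin} applies, with $G\gtrsim Me^{-2t}/m$. Take $\lambda=\frac14\log m$ and sum over $\cN$. If the pool were drawn from $Q^{M'}$, we would have
\[
\log\bE_{Q^{M'}}e^{\lambda G\Xi/4}\le d\log(3m^2)+O(Gm^{-1/4}).
\]
Since $d\tilde Q_{v_0}/dQ\le e^{2t}$, the actual law of the pool has Kullback--Leibler divergence at most $2tm$ from $Q^{M'}$. The inequality $\bE_PW\le\mathrm{KL}(P\|P')+\log\bE_{P'}e^W$ now gives
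\[
\bE\Xi\le\frac4{\lambda G}\Big\{2tm+d\log(3m^2)+O(Gm^{-1/4})\Big\}\lesssim\frac{t(m+d)}G+m^{-1/4}\lesssim\varepsilon .
\]
Here $\lambda$ cancels the logarithm in the size of the net. Combine this with \eqref{eq:red} and \eqref{eq:val}, and average over the first half of the auxiliary sample using \eqref{eq:Delta}. \qed

\subsection{Proof of Theorem~\ref{thm:ppi}}

(i) Let $a=\varepsilon_{n,N}^{-1/4}$, which is eventually at least $1$. Let $x=\sqrt n(\hat L-\bar g)$ and $y=-\sqrt n\,\overline{g^\perp}$. Then $x-y=\sqrt n(\hat L-\overline{\Pi_ug})$, and
\[
([x]_a-y)^2\le8a^2\min\{1,(x-y)^2\}+2y^4/a^2 .
\]
Assumption~\ref{as}(a) and (b) give $Q_u(g^\perp)^4\lesssim1$, so $\bE y^4\lesssim1$. Theorem~\ref{thm:main} bounds the expectation of the right side by $O(\varepsilon_{n,N}^{1/2})$.

(ii) The batch means of $(\phi,g^\perp)$, multiplied by $\sqrt b$, are i.i.d.\ and centered, with bounded fourth moments. The average of their outer products therefore differs by $o_p(1)$ from the covariance matrix $\Sigma$ of $(\phi,g^\perp)$. It remains to replace these means by $(\hat\Phi_j,-\hat\Gamma_j)$.

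For the second coordinate, part (i) with $b$ in place of $n$ shows that $b$ times the mean squared error vanishes. For the first, let $e_i=\hat\phi_i-\phi(X_i,Y_i)$. Given the data, a batch is a simple random sample. So $b$ times the second moment of its mean error is at most
\[
n^{-1}\sum_ie_i^2+b\,\bar e^{\,2}=o_p(1),
\]
where we used $\bar e=-\bar\phi=O_p(n^{-1/2})$. By the Cauchy--Schwarz inequality, $\hat\Sigma-\Sigma\to_p0$. With $\omega=\Sigma_{12}/\Sigma_{22}$, part (i) gives
\[
\hat\theta^{\rm PP}-\theta^{C=1}=\overline{\phi-\omega g^\perp}+o_p(n^{-1/2}).
\]
The summands have variance $\sigma^2$, and Lyapunov's theorem applies.

(iii) In this case $\omega g^\perp=\bE[\phi\mid X]-\Pi_u\phi$. So $\phi-\omega g^\perp$ is the orthogonal sum of $\phi-\bE[\phi\mid X]$ and $\Pi_u\phi$. \qed

\section{Proofs of the threshold results}

\subsection{Attainability in Theorem~\ref{thm:lower}}

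Take $g=f$ and $\hat\theta=\bar V+\hat\Gamma$. By Theorem~\ref{thm:ppi}(i), $n\bE(\hat\theta-\overline{\Pi_uV})^2\to0$ uniformly when $\varepsilon_{n,N}\to0$. This covers the Gaussian design, and the factorial design when $N/(nd)\to\infty$.

It remains to treat the factorial design when $N/\{n(d/n)^k\}\to\infty$. Let $\hat p_j$ be the empirical law of factor $j$ in the labeled sample, and consider the weighting estimator
\[
\hat\theta=\frac1N\sum_{i>n}V_i\prod_{j=1}^k2q\,\hat p_j(A_i^j).
\]
Under $Q^n$, given the counts $S$, the factors of $A_1$ are independent with laws $\hat p_j$. So the mean of $\hat\theta$ given the labeled sample is $T$. Its conditional variance is at most $N^{-1}\prod_j\{2q\sum_a\hat p_j(a)^2\}$. Under $Q_u$ the factors are independent, and each level has probability at most $e^2/(2q)$. Hence
\[
n\bE(\hat\theta-T)^2\le n(e^2+2q/n)^k/N\to0,
\]
and Proposition~\ref{prop:rb} completes the proof. \qed

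\subsection{The priors}\label{app:prior}

We put the same random signs into the shift and the regression, as in \citet{robins}. In the Gaussian design we also hide a direction by making low-order moments vanish, as in \citet{dkst}. In each design, $s$ is a uniformly random array of signs. It determines a shift $u_s\in\cB$ and a function $\chi_s(A)$ with $|\chi_s|\le1$. The mean $\mu=Q_{u_s}\chi_s$ is a nonzero constant, free of $s$ and $q$.

\emph{Factorial design.} Write the levels of factor $j$ as $(l_j,\sigma_j)\in\{1,\dots,q\}\times\{\pm1\}$. For $s\in\{\pm1\}^{k\times q}$, let $s_j(A)=\sigma_js_{j,l_j}$. With $\delta=1/(2k)$, set
\[
e^{u_s}=\prod_j\{1+\delta s_j(A)\},\qquad \chi_s=\prod_js_j(A),\qquad \mu=\delta^k .
\]

\emph{Gaussian design.} Fix any integer $k\ge2$, and let $G_0\sim N(0,1)$. The functions $1,x,\dots,x^{k-1},e^x$ are linearly independent. So there is a continuous $\psi$ with $|\psi|\le1$ such that $\psi(G_0)$ is orthogonal to all polynomials in $G_0$ of degree below $k$, and $\mu:=\bE\psi(1+G_0)\neq0$. For $s\in\{\pm1\}^q$, set $u_s=s^\top A/\sqrt q$ and $\chi_s=\psi(u_s)$.

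Let $\bA=(A_1,\dots,A_n)$ be drawn from $Q_{u_s}$, and let $s'$ be a conditionally independent copy of $s$ given $\bA$. Put $\Omega=Q(\chi_s\chi_{s'})$ and $D=\min\{d,(d/n)^k\}$.

\begin{lemma}\label{lem:post}
In both designs, as $n\to\infty$ and $q/n\to\infty$, the following hold.
\begin{enumerate}[(a)]
\item $\bE[\chi_s(A_1)\mid\bA]\to_p\mu$ and $\bE[\chi_s(A_1)\chi_s(A_2)\mid\bA]\to_p\mu^2$.
\item There is an event $\cE$, determined by $\bA$, with $\Pr(\cE)\to1$, such that $\bE[I_\cE(e^{x|\Omega|}-1)]\to0$ whenever $0\le x=o(D)$.
\item $\bE\Omega\le(n/q)^k$ in the factorial design, and $\bE\Omega=O\{(n/q)^k+q^{-k/2}\}$ in the Gaussian design.
\end{enumerate}
\end{lemma}

\begin{proof}
In both designs the entries of $s$ are independent given $\bA$.

\emph{Factorial design.} The indices $l_j$ are independent and uniform, whatever $s$ is. An entry of $s$ whose index does not occur in $\bA$ remains uniform. If it occurs only in $A_i$, then $s_j(A_i)$ has conditional mean $\delta$. With probability at least $1-2kn/q$, every index of $A_1$ and $A_2$ occurs only once. On that event, the two conditional moments in (a) equal $\mu$ and $\mu^2$.

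Next, $\Omega=\prod_j\rho_j$, where $\rho_j=q^{-1}\sum_ls_{jl}s'_{jl}$. The $\rho_j$ are conditionally independent, with conditional means $r_j\in[0,n/q]$. This gives (c).

\emph{Gaussian design.} Let $\Theta=\sum_{i\le n}A_i$. The entry $s_l$ has conditional mean $y_l=\tanh(\Theta_l/\sqrt q)$. Let $\rho_1=s^\top s'/q$. The Hermite expansion of $\psi$ gives $|\Omega|\le|\rho_1|^k$. We can write $\Theta=ns/\sqrt q+\sqrt n\,G_1$ with $G_1\sim N(0,I_q)$. So the conditional mean of $\rho_1$ satisfies
\begin{equation}\label{eq:r}
0\le r_1=q^{-1}\sum_ly_l^2\le|\Theta|^2/q^2\le2(n/q)^2+2(n/q)\,|G_1|^2/q .
\end{equation}
By Hoeffding's inequality, $\bE|\rho_1-r_1|^k=O(q^{-k/2})$. Together with \eqref{eq:r}, this gives (c).

The conditional covariances of $u_s(A_1)$ and $u_s(A_2)$ are $q^{-1}\sum_l(1-y_l^2)A_{il}A_{i'l}$, for $i,i'\in\{1,2\}$. Since $\bE r_1\to0$, the Cauchy--Schwarz inequality shows that this matrix converges to $I_2$ in $L_1$. Unconditionally, $u_s(A_i)\sim N(1,1)$. By the law of total variance, its conditional mean tends to $1$ in probability. Finally, $\max_l|A_{il}|/\sqrt q\to_p0$. By Lindeberg's theorem, the conditional law of the pair converges weakly, in probability, to that of two independent $N(1,1)$ variables. This gives (a).

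\emph{Part (b).} Let $\cE=\{\max_jr_j\le5n/q\}$, whose probability tends to one in both designs. On $\cE$, since $k\ge2$,
\[
|\Omega|\le\max_j|\rho_j|^k\le(10n/q)^k+4^k\sum_j(\rho_j-r_j)^2 .
\]
Given $\bA$, the variables $\rho_j-r_j$ are independent and sub-Gaussian with variance proxy $1/q$. There are at most $k$ of them. So on $\cE$, for large $n$,
\[
\bE[e^{x|\Omega|}\mid\bA]\le\exp\{x(10n/q)^k\}\,(1-2\cdot4^kx/q)^{-k/2},
\]
which tends to one.
\end{proof}

The proof also shows that $\rho_j\to_p0$. Two posterior draws of the shift are thus asymptotically orthogonal. If $V$ is independent of $A$, the remaining data carry no information about $s$, so the shift has no uniformly consistent estimator.

\subsection{The lower bound for all estimators}

Suppose that $N=o(nD)$. In the Gaussian design, take $k\ge1+1/\epsilon$, so that $D=d$. Fix $h\in\mathbb R$, let $\lambda=h/\sqrt n$, and let $\bE[V\mid A]=\lambda\chi_s(A)$ with shift $u_s$. For large $n$ this lies in $\mathcal M$, and the target is $\theta=\lambda\mu$ for every $s$.

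Let $P_h$ be the law of all the data, averaged over $s$. Let $P_h'$ have the same law of the features, but let the $V_i$ be independent of the features and of each other, with mean $\theta$ for $i\le n$ and mean zero for $i>n$. We claim that
\begin{equation}\label{eq:tv}
\mathrm{TV}(P_h,P_h')\to0 .
\end{equation}

The densities of these laws with respect to $P_0$ are
\[
L=\bE_{s\mid\bA}\prod_{i\le n+N}\{1+\lambda V_i\chi_s(A_i)\},\qquad L'=\prod_{i\le n}(1+\theta V_i).
\]
Integrate over the $V_i$ and over the unlabeled features, which are independent of $(s,s',\bA)$. This gives
\[
P_0\{I_\cE(L-L')^2\}=\bE\big[I_\cE\{\Psi_1(1+\lambda^2\Omega)^N-2\Psi_2+(1+\theta^2)^n\}\big],
\]
where
\[
\Psi_1=\prod_{i\le n}\{1+\lambda^2\chi_s(A_i)\chi_{s'}(A_i)\},\qquad \Psi_2=\prod_{i\le n}\{1+\lambda\theta\chi_s(A_i)\}.
\]
Both products lie in $[0,e^{h^2}]$, and $\bE\Psi_2=(1+\theta^2)^n\to e^{h^2\mu^2}$.

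By exchangeability and Lemma~\ref{lem:post}(a), the average $n^{-1}\sum_{i\le n}\chi_s(A_i)\chi_{s'}(A_i)$ has mean tending to $\mu^2$ and second moment tending to $\mu^4$. It therefore converges to $\mu^2$ in probability. Using $1+x\le e^x$, we get $\limsup\bE\Psi_1\le e^{h^2\mu^2}$. Since $N\lambda^2=o(D)$, Lemma~\ref{lem:post}(b) gives
\[
\bE\big[I_\cE\Psi_1(1+\lambda^2\Omega)^N\big]\le\bE\Psi_1+e^{h^2}\,\bE\big[I_\cE(e^{N\lambda^2|\Omega|}-1)\big]\le e^{h^2\mu^2}+o(1).
\]
Hence $P_0\{I_\cE(L-L')^2\}\to0$. The event $\cE^c$ has the same vanishing probability under $P_h$ and $P_h'$, so \eqref{eq:tv} follows.

Under $P_h'$ the data consist of $n$ i.i.d.\ signs with mean $h\mu/\sqrt n$, together with independent noise whose law does not depend on $h$. The Fisher information for the mean at zero is $1$. Fix $a>0$. The local asymptotic minimax theorem \citep[Theorem 8.11]{vdv} states that every estimator sequence satisfies
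\[
\sup_{\mathcal I\ \rm finite}\ \liminf_n\ \max_{h\in\mathcal I}\ P_h'\min\{a,n(\hat\theta-\theta)^2\}\ge\bE\min(a,G_0^2).
\]
The loss is bounded, so by \eqref{eq:tv} we may replace $P_h'$ by $P_h$. Each $P_h$ is a mixture of members of $\mathcal M$ with the same target. The maximal risk therefore has lower limit at least $\bE\min(a,G_0^2)$. Letting $a\to\infty$ proves the claim. \qed

\subsection{The lower bound for weighting estimators}

Let a weighting estimator have maximal risk $\mathcal R_n$. We may assume that $\mathcal R_n\le2$. Take $\bE[V\mid A]=\lambda\chi_s(A)$ and average over $s$. The law of the weights does not depend on $\lambda$. At $\lambda=0$ we obtain
\[
\bE W_0^2+\bE\sum_{i\ge1}W_i^2\le\mathcal R_n/n .
\]
Let $\mu_i$ be the conditional mean of $\chi_s(A_i)$ given all the features. At $\lambda=\eta$, the average bias is $\bE W_0+\eta(\bE\sum_{i\ge1}W_i\mu_i-\mu)$. It is $O(n^{-1/2})$, and so is $\bE W_0$. Thus $\bE\sum_{i\ge1}W_i\mu_i\to\mu$.

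For $i\le n$, Lemma~\ref{lem:post}(a) gives $\bE\mu_i^2\to\mu^2$. For $i>n$, we have $\bE\mu_i^2=\bE\Omega$. By the Cauchy--Schwarz inequality,
\[
\mu^2-o(1)\le\mathcal R_n\Big\{\mu^2+o(1)+\frac Nn\,\bE\Omega\Big\}.
\]
By Lemma~\ref{lem:post}(c), the last term vanishes in the factorial design if $N=o\{n(d/n)^k\}$. In the Gaussian design, $n/d\le d^{-\epsilon/(1+\epsilon)}$ and $k$ is at our disposal. So the last term vanishes for polynomial $N$ once $k$ is large. In both cases $\liminf\mathcal R_n\ge1$. This completes the proof of Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Proposition~\ref{prop:other}}

(i) Use the priors of Appendix~\ref{app:prior} with $n$ and $N$ exchanged and $k\ge1+1/\epsilon$, so that $D=d$. Let $\bE[Y\mid A]=\lambda\chi_s(A)$ with $\lambda=h/\sqrt N$. Outcomes are seen only in the auxiliary sample. The density $L$ of the mixture with respect to the mixture at $h=0$ therefore satisfies
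\[
P_0\{I_\cE(L-1)^2\}=\bE\big[I_\cE\{(1+\lambda^2\Omega)^n-1\}\big].
\]
This tends to zero by Lemma~\ref{lem:post}(b), since $n\lambda^2=o(d)$. The targets $0$ and $h\mu/\sqrt N$ are thus asymptotically indistinguishable for every fixed $h$, which rules out uniform $\sqrt N$-consistency.

(ii) Use the factorial prior, and let
\[
\bE[Y\mid A]=\lambda\tilde\chi_s(A),\qquad \tilde\chi_s=\prod_j\{s_j(A)-\delta\},\qquad\lambda=\pm\tfrac12 .
\]
This is a valid regression function, since $(1+\delta)^k<2$. We have $\theta^{C=0}=\lambda(-\delta)^k$ and $\theta^{C=1}=0$.

With probability at least $1-n(n/q)^k$, each labeled observation has an index $l_j$ that it shares with no other labeled observation. Given $\bA$, the corresponding factor $s_j(A_i)-\delta$ has mean zero and is independent of all the other factors. On this event every nonempty product of the $\tilde\chi_s(A_i)$ has conditional mean zero, so
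\[
\bE_{s\mid\bA}\prod_{i\le n}\{1+\lambda Y_i\tilde\chi_s(A_i)\}=1 .
\]
The unlabeled sample has a known law. The two mixtures are therefore within total variation distance $n(n/q)^k\to0$. Their values of $\theta^{C=0}$ differ by $\delta^k$, and their values of $\theta_0$ differ by $\delta^k\Pr(C=0)$. \qed

\end{document}
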